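# Alignment Duality for the Similarity Measures Between Shape Distance and CKA

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized Bures similarity (NBS) and centered kernel alignment (CKA) are the cases $p=1$ and $p=2$ of one formula, built from the Schatten $p$-norm of the cross-covariance between two neural representations. NBS has a dual description as the overlap that remains after an optimal rotation of neural axes. We ask how much of this duality survives for other exponents. The answer depends on what is meant by alignment. First, for every $1\le p\le2$, all networks can be aligned to any one template network. We give a closed-form feature map whose inner products never exceed the similarity and equal it whenever the template is involved. This map interpolates between the Procrustes-aligned activations and the kernel matrix, and it is the smallest map of its kind. It extends the recently proved triangle inequality for these measures to a statement about any number of networks. Second, given enough stimuli, alignment by a *group* is possible only for $p=1$ and $p=2$, even if we allow arbitrary nonlinear features, arbitrary groups of Hilbert space isometries, and reparametrizations of the score.

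## 1 Introduction

Neural representations are usually compared in one of two ways. One may fit a transformation between neurons and report the residual, as shape distances do [19]. Or one may compare stimulus-by-stimulus kernel matrices, as CKA does [10]. Harvey, Larsen and Williams [9] showed that the two approaches can agree exactly: NBS, a function of kernel matrices, is the cosine of the Riemannian shape distance. They related this to Uhlmann's theorem [17] and asked whether other measures have such duals.

To compare NBS with CKA, the same authors wrote both scores as ratios of matrix norms, using the nuclear norm for one and the Frobenius norm for the other. Passing through the intermediate Schatten norms gives a path from a score that aligns neurons to a score that aligns nothing. What happens to the alignment along the way?

The scores on this path are known in quantum information theory [3, 12, 14]. Sra [15] and Vuong and Osaka [18] recently proved that they define metrics for $1\le p\le 2$, and the latter showed that this range is sharp. For $p=1$, the triangle inequality is explained by aligning two networks to a third. But a metric need not come from any alignment, and to our knowledge the existence of one for $1<p<2$ has not been studied.

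Here we separate two properties of Procrustes alignment. One is that any collection of networks can be placed in a common Euclidean space by aligning each to a template. The other is that alignments form a group, so they can be composed along a sequence of networks. We prove that the first property holds along the whole path and that the second holds only at its ends.

Section 2 gives the definitions. Section 3 constructs the template alignment, and Section 4 rules out group alignment. Section 5 measures what is lost by replacing these scores with CKA. Proofs of the lemmas are in the appendix.

## 2 Review of the Measures and Notions of Alignment

A network's responses to $M$ stimuli form a matrix $X$ with one column per neuron. We assume the columns are centered, and identify the space of centered vectors with $\mathbb R^{M-1}$. The kernel matrix is $K_X=XX^\top$, and every positive semidefinite (PSD) matrix on this space is the kernel of some network. Networks may have different numbers of neurons.

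We write $\langle A,B\rangle=\operatorname{Tr}[A^\top B]$, and $\|A\|_p^p$ for the sum of the $p$th powers of the singular values of $A$. Powers of PSD matrices follow the convention $0^\zeta=0$ for every $\zeta\in\mathbb C$. In particular, negative powers are taken on the support.

### 2.1 Measures that interpolate between NBS and CKA

For $p>0$, define

$$
\mathcal F_p(K_X,K_Y)=\operatorname{Tr}\big[(K_X^{1/2}K_YK_X^{1/2})^{p/2}\big]=\|X^\top Y\|_p^p .
$$

The two expressions agree because $X^\top Y$ and $K_X^{1/2}K_Y^{1/2}$ have the same nonzero singular values. The associated similarity (for nonzero kernels) and dissimilarity are

$$
\mathcal S_p=\frac{\mathcal F_p(K_X,K_Y)}{\sqrt{\operatorname{Tr}K_X^p\,\operatorname{Tr}K_Y^p}},
\qquad
\mathcal B_p=\sqrt{\operatorname{Tr}K_X^p+\operatorname{Tr}K_Y^p-2\mathcal F_p(K_X,K_Y)} .
$$

Hölder's inequality gives $0\le \mathcal S_p\le1$. At $p=1$ we recover NBS and the Bures, or Procrustes, distance. At $p=2$ we recover CKA and $\|K_X-K_Y\|_F$. In general, $\mathcal F_p$ is the $z$-fidelity [14] of $K_X^p$ and $K_Y^p$ with $z=p/2$. The quantity $\mathcal B_p$ is the $p$-Bures–Wasserstein distance of [15], whose square belongs, up to normalization and change of variables, to the divergences of [7].

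### 2.2 Two ways for a measure to arise from alignment

**Alignment to a template.** Fix a kernel $K$. A *template alignment* for $\mathcal F_p$ at $K$ is a map $u$ from kernels to a real Hilbert space such that

$$
\langle u(A),u(B)\rangle\le\mathcal F_p(A,B)\quad\text{for all }A,B,\qquad\text{with equality if }B=K. \tag{1}
$$

Give each $A$ its own additional orthogonal coordinate, of the size needed to bring its squared norm up to $\operatorname{Tr}A^p$. The padded vectors $\hat u(A)$ satisfy

$$
\|\hat u(A)-\hat u(K)\|=\mathcal B_p(A,K),\qquad \|\hat u(A)-\hat u(B)\|\ge\mathcal B_p(A,B). \tag{2}
$$

So every network lies at its true distance from the template, and no two networks appear closer than they are. In metric geometry, the existence of such configurations is called $(1+n)$-point comparison [2].

**Alignment by a group.** A *group alignment distance* has the form

$$
\Delta(A,B)=\inf_{g\in\mathcal G}\|\phi(A)-g\,\phi(B)\|, \tag{3}
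$$

where $\phi$ is any map into a real Hilbert space and $\mathcal G$ is any group of isometries of that space. This is the construction behind generalized shape metrics [19], except that we also allow infinite dimensions and affine isometries. We obtain $\mathcal B_1$ from $\phi(A)=A^{1/2}$ and the orthogonal group, and $\mathcal B_2$ from $\phi(A)=A$ and the trivial group.

We call a dissimilarity $D$ *approximable* if, for every finite set of networks and every $\eta>0$, some distance (3) satisfies $|\Delta^2-D^2|\le\eta$ on that set. The features and the group may depend on both the set and $\eta$.

## 3 Duality with Respect to a Template

Let the template have spectral decomposition $K=\sum_\lambda\lambda P_\lambda$, including the eigenvalue zero if present. For a network $X$, put

$$
H_X=(X^\top KX)^{1/2},\qquad G_X=XH_X^{p-2}X^\top .
$$

The polar decomposition of $X$ gives $G_X=K_X^{1/2}(K_X^{1/2}KK_X^{1/2})^{p/2-1}K_X^{1/2}$, so $G_X$ depends on $X$ only through $K_X$. Our feature map reweights the blocks of $G_X$:

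$$
\Psi_K(K_X)=\sum_{\lambda,\mu}\sqrt{J(\lambda,\mu)}\;P_\lambda G_XP_\mu,
\qquad
J(\lambda,\mu)=\begin{cases}\dfrac p2\,\dfrac{\lambda^2-\mu^2}{\lambda^p-\mu^p},&\lambda\ne\mu,\\[2mm] \lambda^{2-p},&\lambda=\mu.\end{cases} \tag{4}
$$

**Theorem 1.** *Let $1\le p\le2$.*

*(i) For every PSD template $K$, the map $\Psi_K$ is a template alignment. In particular,*

$$
\mathcal F_p(K_X,K_Y)=\max_{K\succeq0}\ \langle\Psi_K(K_X),\Psi_K(K_Y)\rangle , \tag{5}
$$

*and the maximum is attained at $K=K_X$ and at $K=K_Y$.*

*(ii) If $K$ is positive definite and $u$ is any template alignment at $K$, then*

$$
\Big\|\sum_ic_i\,u(A_i)\Big\|\ge\Big\|\sum_ic_i\,\Psi_K(A_i)\Big\|_F
$$

*for all kernels $A_1,\dots,A_n$ and real coefficients $c_i$. Thus, up to isometry, $u$ consists of $\Psi_K$ and additional orthogonal coordinates.*

The range of $p$ cannot be enlarged when $M\ge3$. Indeed, (2) implies the triangle inequality, which fails outside $[1,2]$ (see [18] or Section 4).

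The proof rests on an identity for the inner product in (5). For $1<p<2$, let $q=p/(p-1)$ and $\theta=2/q\in(0,1)$. Define a matrix-valued entire function and a probability density on $\mathbb R$ by

$$
W(\zeta)=H_X^{p\zeta/2-1}\,X^\top K^{1-p\zeta/2}\,Y\,H_Y^{p\zeta/2-1},
\qquad
\beta_\theta(t)=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)} .
$$

**Lemma 1.** *Let $I=\int\beta_\theta(t)\,\|W(1+it)\|_F^2\,dt$. Then*

$$
\langle\Psi_K(K_X),\Psi_K(K_Y)\rangle=p\,\langle W(\theta),X^\top Y\rangle-(p-1)I
\qquad\text{and}\qquad I\ge\|W(\theta)\|_q^q .
$$

The inequality is a form of the multivariate Araki–Lieb–Thirring inequality of Sutter, Berta and Tomamichel [16]. The identity says that the weights in (4) produce exactly the integral in their theorem. We prove the lemma in Appendix A.1, and part (ii) of the theorem in Appendix A.2.

*Proof of Theorem 1(i).* For $1<p<2$, the lemma and the inequalities of Hölder and Young give

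$$
\langle\Psi_K(K_X),\Psi_K(K_Y)\rangle\le p\,\|W(\theta)\|_q\|X^\top Y\|_p-(p-1)\|W(\theta)\|_q^q\le\|X^\top Y\|_p^p .
$$

For fixed $K,X,Y$, the first and last expressions are continuous in $p$, so the inequality extends to $p=1,2$.

If $K=K_Y$, then $H_Y=Y^\top Y$ and $G_Y=K^{p-1}$. Only blocks with $\lambda=\mu$ contribute to the inner product, which therefore equals $\operatorname{Tr}[G_XK]=\operatorname{Tr}H_X^p=\|X^\top Y\|_p^p$. ∎

**Interpretation at the endpoints.** Let $K=RR^\top$ for a template network $R$. At $p=1$ we have $J=(\lambda+\mu)/2$, so the inner product in (5) is $\langle G_XR,G_YR\rangle$. Moreover $G_XR=XQ$, where $Q$ is the polar factor of $X^\top R$. When $X^\top R$ is invertible, $XQ$ is precisely $X$ rotated onto $R$ by Procrustes alignment. For invertible $K$, this inner product is also the real part of the generalized fidelity of Afham and Ferrie [1].

At $p=2$ and for invertible $K$, we have $\Psi_K(K_X)=K_X$. The template drops out, as it should for CKA.

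**Interpretation in neural space.** Since $H_X^2=(X^\top R)(R^\top X)$ and

$$
X^\top K^{1-p\zeta/2}Y=(X^\top R)(R^\top R)^{-p\zeta/2}(R^\top Y),
$$

Lemma 1 expresses the aligned inner products through neuron-by-neuron covariances alone. Equation (4) expresses the same numbers through stimulus-by-stimulus kernels. Both viewpoints of [9] thus persist for every $p\in[1,2]$.

Theorem 1 also describes the table of similarities among any number of networks.

**Corollary 1.** *Let $1\le p\le 2$ and let $[A_{ij}]_{i,j=0}^n$ be a real or complex PSD block matrix. Then*

$$
\big[\|A_{ij}\|_p^p\big]_{i,j=0}^n=P+E,
$$

*where $P$ is PSD, and $E$ is entrywise nonnegative and vanishes on the diagonal and in row and column $0$.*

*Proof.* In the real case, write $A_{ij}=X_i^\top X_j$ and take $K=K_{X_0}$. Let $P$ be the Gram matrix of the vectors $\Psi_K(K_{X_i})$, with its diagonal raised to $\|A_{ii}\|_p^p$. In the complex case, regard each block as a real linear map, which doubles every $\|A_{ij}\|_p^p$. ∎

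With three blocks, normalize the diagonal to one and let each index serve as the template in turn. The arccosines of the entries lie in $[0,\pi/2]$ and satisfy all triangle inequalities, so the table itself is PSD. This recovers the three-point positivity studied in [15, 18].

With four or more blocks, $E$ is needed for every $p<2$. For four unit vectors in the plane at consecutive angles of $45^\circ$, the table has the negative eigenvalue $1-2^{1-p/2}$.

## 4 Only the Endpoints Admit Alignment by a Group

Theorem 1 might suggest that some group lies behind (5), as the orthogonal group does at $p=1$. We show that none does.

The conclusion should not depend on how a similarity is converted into a distance. Call $\Phi:[0,1]\to[0,\infty)$ *regular* if $\Phi(1)=0$ and $\Phi(s)^2/(1-s)$ has a finite positive limit as $s\uparrow1$. Examples include $\arccos(s^\gamma)$ and $\sqrt{1-s^\gamma}$ for any $\gamma>0$.

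**Theorem 2.** *Let $p>0$ with $p\notin\{1,2\}$. Assume that*

$$
M\ge3+\Big(\frac4{2-p}\Big)^{4/(p-1)}\ \text{ if }1<p<2,\qquad M\ge4\ \text{ otherwise.}
$$

*Then $\mathcal B_p$ is not approximable, and neither is $\Phi(\mathcal S_p)$ for any regular $\Phi$. This holds already for networks with at most three neurons. In particular, none of these is a group alignment distance.*

The idea is to rotate a single neuron's tuning curve slowly around a random great circle and align each step to the one before. A group lets us compose these alignments, which produces a curve in Hilbert space with a stationary autocorrelation $k$. Lifting chains and trees through a quotient in this way is an established technique [11, 20]. Here it forces $k$ to have the following properties (Appendix A.3).

**Lemma 2.** *Let $1<p<2$, $d\ge3$ and $b=(d-1)^{-1/4}$. Suppose $\mathcal B_p$ is approximable on single-neuron networks in $\mathbb R^d$. Then there is a probability measure $\nu$ on $\mathbb R$ such that $k(s)=\int\cos(\omega s)\,d\nu(\omega)$ satisfies*

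$$
\int\omega^2\,d\nu\le p,\qquad k(s)\le|\cos s|^p\ \text{ for all }s,\qquad k(\pi/2)\ge-b^p .
$$

For large $d$, the last two conditions nearly force a double zero of $k$ at $\pi/2$. The next lemma, proved in Appendix A.4, shows that a double zero requires a second moment of at least $2$. This bound is attained by $k(s)=\cos^2s$, which is CKA.

**Lemma 3.** *For all real $\omega$,*

$$
\omega^2\ge2-2\cos\frac{\pi\omega}2-\frac4\pi\,\omega\sin\frac{\pi\omega}2 .
$$

*Proof of Theorem 2.* Put $d=M-2$. We first show that $\mathcal B_p$ is not approximable on networks in $\mathbb R^d$ with at most two neurons.

Let $1<p<2$, suppose otherwise, and take $k$ from Lemma 2. Since $|k''|\le p<2$, Taylor's theorem gives

$$
b^p\ge k(\pi/2-b)\ge-b^p-b\,k'(\pi/2)-b^2 .
$$

Hence $k'(\pi/2)\ge-3b^{p-1}$. Integrating Lemma 3 against $\nu$ and using $k(\pi/2)\le0$, we get

$$
p\ge2-2k(\pi/2)+\frac4\pi k'(\pi/2)\ge2-\frac{12}\pi b^{p-1}>2-4b^{p-1}.
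$$

The assumption on $M$ says that $4b^{p-1}\le2-p$, a contradiction.

For $p\notin[1,2]$ it suffices to violate the triangle inequality, which every approximable dissimilarity satisfies. If $p<1$, let $A,A',B$ be the kernels of $(0,1)^\top$, $(\sin\varepsilon,\cos\varepsilon)^\top$ and $(1,0)^\top$. Then $\mathcal B_p(A,B)-\mathcal B_p(A',B)$ has order $\varepsilon^p$, whereas $\mathcal B_p(A,A')=O(\varepsilon)$. If $p>2$, take $A=\operatorname{diag}(1,0)$, $A'=\operatorname{diag}(1,\varepsilon)$, and let $B$ be the kernel of $(1,1)^\top/\sqrt2$. The same difference has order $\varepsilon$, whereas $\mathcal B_p(A,A')=\varepsilon^{p/2}$.

Finally, let $\Phi$ be regular with limit $c$. Given finitely many kernels on $\mathbb R^d$, use the remaining stimulus dimension to add one neuron to each:

$$
A^{(\varepsilon)}=\varepsilon^{1/p}A\oplus(1-\varepsilon\operatorname{Tr}A^p)^{1/p}.
$$

For small $\varepsilon$,

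$$
\mathcal S_p(A^{(\varepsilon)},B^{(\varepsilon)})=\varepsilon\mathcal F_p(A,B)+\sqrt{(1-\varepsilon\operatorname{Tr}A^p)(1-\varepsilon\operatorname{Tr}B^p)}=1-\frac\varepsilon2\mathcal B_p(A,B)^2+O(\varepsilon^2).
$$

Thus $\frac{2}{c\varepsilon}\Phi\big(\mathcal S_p(A^{(\varepsilon)},B^{(\varepsilon)})\big)^2\to\mathcal B_p(A,B)^2$. Positive multiples of distances of the form (3) have the same form. So approximability of $\Phi(\mathcal S_p)$ would imply that of $\mathcal B_p$, which we have excluded. ∎

## 5 Comparisons with CKA

Harvey et al. [9] observed that the CKA between square roots of kernels is a suboptimal value in Uhlmann's maximization. In (5), this corresponds to the identity template, for which $\Psi_I(K_X)=K_X^{p/2}$. The cost of using this one template for all comparisons can be found exactly.

**Proposition 1.** *For $1\le p\le2$,*

$$
\mathrm{CKA}(K_X^{p/2},K_Y^{p/2})\le\mathcal S_p(K_X,K_Y)\le\mathrm{CKA}(K_X^{p/2},K_Y^{p/2})^{p/2}.
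$$

*The map $A\mapsto A^{p/2}$ embeds $\mathcal B_p$ into Euclidean space with distortion at most $\sqrt{2/p}$. If $M\ge3$, no map into a Hilbert space has smaller distortion.*

The proof is in Appendix A.5. The first inequality is also a case of the classical Araki–Lieb–Thirring inequality. At $p=1$, the distortion $\sqrt2$ and its optimality are known [4, 6].

## 6 Discussion

The duality between Bures and shape distances combines two properties that separate for $1<p<2$. Alignment to a template survives, with an explicit formula that is forced up to additional orthogonal coordinates. One can therefore compute a single feature vector per network and obtain exact similarities to a reference, together with guaranteed lower bounds on all other similarities. Composition of alignments does not survive. Within the Schatten family, NBS and CKA are the only scores that come from a group for every number of stimuli, which supports the suggestion in [9] that the Bures duality is exceptional.

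Theorem 2 leaves two cases open. Its bound on $M$ is large (about $1.7\times10^7$ at $p=3/2$), and we do not know whether group alignment can occur for $1<p<2$ with few stimuli. It also does not cover singular reparametrizations, such as fractional powers of the distance.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use two published facts. The first is the Fourier transform [8, §3.983]

$$
\int\beta_\theta(t)e^{iwt}\,dt=\frac{\sinh\theta w}{\theta\sinh w}\qquad(w\in\mathbb R). \tag{6}
$$

The second is the Stein–Hirschman theorem [16, Theorem 3.1] with endpoint exponents $\infty$ and $2$. Suppose a matrix function $W$ is bounded and continuous on $0\le\operatorname{Re}\zeta\le1$, holomorphic inside, and satisfies $\|W(it)\|_\infty\le1$ for all real $t$. Then

$$
\log\|W(\theta)\|_{2/\theta}\le\theta\int\beta_\theta(t)\log\|W(1+it)\|_F\,dt . \tag{7}
$$

**The identity.** We claim that, for all $\lambda,\mu\ge0$,

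$$
J(\lambda,\mu)=\frac p2\big(\lambda^{2-p}+\mu^{2-p}\big)-(p-1)\int\beta_\theta(t)\,\lambda^{1-\frac p2-\frac{ipt}2}\mu^{1-\frac p2+\frac{ipt}2}\,dt . \tag{8}
$$

This is immediate if $\lambda=\mu$ or $\lambda\mu=0$. Otherwise put $w=\frac p2\log(\lambda/\mu)$. Since $p\theta/2=p-1$,

$$
\lambda^{2-p}+\mu^{2-p}-\frac{\lambda^2-\mu^2}{\lambda^p-\mu^p}
=\frac{\lambda^p\mu^{2-p}-\lambda^{2-p}\mu^p}{\lambda^p-\mu^p}
=(\lambda\mu)^{1-p/2}\,\frac{\sinh\theta w}{\sinh w}.
$$

Multiplying by $p/2=(p-1)/\theta$ and applying (6) proves (8).

By definition,

$$
\langle\Psi_K(K_X),\Psi_K(K_Y)\rangle=\sum_{\lambda,\mu}J(\lambda,\mu)\operatorname{Tr}[G_XP_\lambda G_YP_\mu].
$$

Substituting (8), and using that $G_X,G_Y,K$ are real symmetric, turns this into

$$
p\operatorname{Tr}[G_XK^{2-p}G_Y]-(p-1)\int\beta_\theta(t)\operatorname{Tr}\big[G_XK^{1-\frac p2-\frac{ipt}2}G_YK^{1-\frac p2+\frac{ipt}2}\big]\,dt .
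$$

We have $W(\theta)=H_X^{p-2}X^\top K^{2-p}YH_Y^{p-2}$. By cyclicity, the first trace is $\operatorname{Tr}[W(\theta)Y^\top X]=\langle W(\theta),X^\top Y\rangle$. Likewise,

$$
\|W(1+it)\|_F^2=\operatorname{Tr}\big[H_X^{p-2}X^\top K^{1-\frac p2-\frac{ipt}2}YH_Y^{p-2}Y^\top K^{1-\frac p2+\frac{ipt}2}X\big]
$$

equals the second trace. This proves the identity.

**The inequality.** Let $U_X=K^{1/2}XH_X^{-1}$ and define $U_Y$ in the same way. These are contractions, because $U_X^\top U_X$ is the projection onto the support of $H_X$. Moreover,

$$
W(\zeta)=H_X^{p\zeta/2}\,U_X^\top K^{-p\zeta/2}U_Y\,H_Y^{p\zeta/2}.
$$

For imaginary $\zeta$, all five factors are contractions. The entries of $W$ are finite linear combinations of exponentials $e^{c\zeta}$ with $c$ real, so $W$ is entire and bounded on the strip. Hence (7) applies. Multiplying it by $q=2/\theta$ and using Jensen's inequality gives $\|W(\theta)\|_q^q\le I$. ∎

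### A.2 Proof of Theorem 1(ii)

Work in an eigenbasis of $K$, and write $J_{ab}=J(\lambda_a,\lambda_b)>0$. Write $G_A$ for $G_X$ when $A=K_X$. Choosing $X$ with full column rank shows that $B\mapsto\mathcal F_p(A,B)=\operatorname{Tr}(X^\top BX)^{p/2}$ is smooth near $K$, with gradient $\frac p2G_A$ at $K$. The case $A=0$ is trivial.

For positive definite $A$,

$$
G_A=K^{-1/2}(K^{1/2}AK^{1/2})^{p/2}K^{-1/2}.
$$

By the divided-difference formula for derivatives of matrix functions [5, Chapter V], the derivative of $G_A$ at $A=K$ in a symmetric direction $V$ has entries $\frac p2V_{ab}/J_{ab}$. Therefore

$$
m(V):=\partial_s\partial_t\,\mathcal F_p(K+sV,K+tV)\big|_{s=t=0}=\frac{p^2}4\sum_{a,b}\frac{V_{ab}^2}{J_{ab}} .
$$

Let $v_\pm=(u(K\pm\varepsilon V)-u(K))/\varepsilon$. We expand inner products using (1), in which all terms involving $u(K)$ are exact. As $\varepsilon\downarrow0$,

$$
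\|v_\pm\|^2\le m(V)+o(1),\qquad\langle v_+,v_-\rangle\le-m(V)+o(1).
$$

Hence $\|v_++v_-\|\to0$. For each fixed $A$, (1) also gives $\langle u(A),v_\pm\rangle\le\pm\frac p2\langle G_A,V\rangle+o(1)$. Together these imply

$$
\langle u(A),v_+\rangle\to\tfrac p2\langle G_A,V\rangle .
$$

Now put $G=\sum_ic_iG_{A_i}$ and $\sigma^2=\sum_{a,b}J_{ab}G_{ab}^2=\|\sum_ic_i\Psi_K(A_i)\|_F^2$. Choose $V_{ab}=\frac2pJ_{ab}G_{ab}$, so that $\frac p2\langle G,V\rangle=m(V)=\sigma^2$. By Cauchy–Schwarz,

$$
\sigma^2=\lim_{\varepsilon\downarrow0}\Big\langle\sum_ic_iu(A_i),v_+\Big\rangle\le\sigma\,\Big\|\sum_ic_iu(A_i)\Big\| .
$$

This is the stated inequality. It says that $\langle u(A),u(B)\rangle-\langle\Psi_K(A),\Psi_K(B)\rangle$ is a PSD kernel in $(A,B)$, and a feature map for that kernel supplies the additional coordinates. ∎

### A.3 Proof of Lemma 2

For a unit vector $x\in\mathbb R^d$ and $r\ge0$, let $[r,x]$ denote the single-neuron network $r^{1/p}x$. With $\tau(x,z)=|x^\top z|^p$,

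$$
\mathcal B_p([r,x],[r',z])^2=r^2+r'^2-2rr'\tau(x,z).
$$

For small $\eta>0$, choose a finite $\eta$-net of the sphere and a Borel map $x\mapsto\hat x$ to a nearest net point. Rounding both arguments changes $\tau$ by at most $4\eta$.

Apply approximability, with error $\eta$, to the zero network and the networks $[1,x],[2,x]$ for $x$ in the net. Call any point of the orbit $\mathcal G\phi(A)$ a *lift* of $A$. Since $\mathcal G$ is a group of isometries:

* **(L1)** Any lifts $u,v$ of $A,B$ satisfy $\|u-v\|^2\ge\mathcal B_p(A,B)^2-\eta$.
* **(L2)** For any lift $u$ of $A$, some lift $v$ of $B$ satisfies $\|u-v\|^2\le\mathcal B_p(A,B)^2+2\eta$.

**Step 1: successive lifts stay near one sphere.** Let $2\eta\le\gamma\le1$, and let $o,u,v$ be lifts of $0,[1,x],[1,z]$. Writing $\tau=\tau(x,z)$, we claim that

$$
\|u-o\|^2\le1+\gamma\ \text{ and }\ \|u-v\|^2\le2-2\tau+\gamma\quad\Longrightarrow\quad\|v-o\|^2\le1+13\sqrt\gamma . \tag{9}
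$$

By (L2), choose a lift $w$ of $[2,x]$ with $\|u-w\|^2\le1+\gamma$. By (L1), $\|o-w\|^2\ge4-\gamma$, so the parallelogram law gives $\|o+w-2u\|^2\le5\gamma$. Therefore

$$
\begin{aligned}
\|v-o\|^2+\|v-w\|^2&=2\|v-u\|^2+\|u-o\|^2+\|u-w\|^2-2\langle v-u,\,o+w-2u\rangle\\
&\le6-4\tau+4\gamma+2\sqrt{15\gamma}.
\end{aligned}
$$

Subtracting $\|v-w\|^2\ge5-4\tau-\gamma$, which follows from (L1), proves (9).

**Step 2: lifting a random great circle.** Fix $n\ge2$ and put $\delta=\pi/(2n)$. Let $(a,e)$ be a uniformly random orthonormal pair in $\mathbb R^d$. The sequence

$$
x_j=\cos(j\delta)\,a+\sin(j\delta)\,e
$$

is stationary, and $x_n=e$.

For net points $x,z$, abbreviate $\phi_x=\phi([1,x])$ and fix $g_{x,z}\in\mathcal G$ with $\|\phi_x-g_{x,z}\phi_z\|^2\le2-2\tau(x,z)+2\eta$. Define

$$
u_0=\phi_{\hat x_0},\qquad u_j=g_{\hat x_0,\hat x_1}\cdots g_{\hat x_{j-1},\hat x_j}\,\phi_{\hat x_j}.
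$$

Each $u_j$ is a random vector with finitely many values. For $i<j$, cancelling the first $i$ isometries shows that $\|u_i-u_j\|$ has the same law as $\|u_0-u_{j-i}\|$.

Choose a lift $o$ of the zero network, depending only on $\hat x_0$, with $\|u_0-o\|^2\le1+2\eta$. Put $v_j=u_j-o$. By (L1) and $j$ applications of (9), we have $\|v_j\|\to1$ as $\eta\to0$, uniformly over outcomes, for each fixed $j$. Consequently

$$
\mathbb E\langle v_i,v_j\rangle=1-\tfrac12\mathbb E\|u_0-u_{|i-j|}\|^2+o(1).
$$

Along a diagonal subsequence $\eta\to0$, these numbers converge to $\kappa_{i-j}$ for an even, positive definite sequence $(\kappa_j)_{j\in\mathbb Z}$. By (L1) and the choice of the $g_{x,z}$,

$$
\kappa_0=1,\qquad\kappa_1=\cos^p\delta,\qquad\kappa_j\le|\cos j\delta|^p . \tag{10}
$$

**Step 3: a lower bound at a quarter turn.** Conditionally on $a$, draw an independent copy $e'$ of $e$, and construct $v_n'$ from $(a,e')$ in the same way. Both constructions use the same $o$ and $v_0$. By (L1),

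$$
\langle v_n,v_n'\rangle\le\tau(e,e')+o(1).
$$

Given $a$, the vectors $e,e'$ are independent and uniform on the unit sphere of a $(d-1)$-dimensional space. So $\mathbb E(e^\top e')^2=1/(d-1)$, and Jensen's inequality gives $\mathbb E\,\tau(e,e')\le b^{2p}$. Since $v_0$ is a function of $a$,

$$
|\mathbb E\langle v_0,v_n\rangle|^2\le\mathbb E\|v_0\|^2\cdot\mathbb E\big\|\mathbb E[v_n\mid a]\big\|^2=\mathbb E\|v_0\|^2\cdot\mathbb E\langle v_n,v_n'\rangle\le b^{2p}+o(1).
$$

Thus $\kappa_n\ge-b^p$.

**Step 4: the limit of small steps.** By Herglotz's theorem, $\kappa_j=\int\cos(j\delta\omega)\,d\nu_n(\omega)$ for a probability measure $\nu_n$ on $[-\pi/\delta,\pi/\delta]$. From (10),

$$
\int\frac{2(1-\cos\delta\omega)}{\delta^2}\,d\nu_n(\omega)=\frac{2(1-\cos^p\delta)}{\delta^2}\le p . \tag{11}
$$

The integrand is at least $4\omega^2/\pi^2$ on the support, so the $\nu_n$ have bounded second moments. A subsequence therefore converges weakly to a probability measure $\nu$. The cosine transforms are uniformly Lipschitz, so they converge locally uniformly to the cosine transform $k$ of $\nu$.

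The integrands in (11) are nonnegative and converge locally uniformly to $\omega^2$, which gives $\int\omega^2d\nu\le p$. Finally, (10) gives $k(s)\le|\cos s|^p$, and Step 3 gives $k(\pi/2)\ge-b^p$. ∎

### A.4 Proof of Lemma 3

With $y=\pi\omega/4$, the claim becomes

$$
y^2+2y\sin y\cos y\ge\frac{\pi^2}4\sin^2y .
$$

Both sides are even and vanish at $0$. For $y\ge\pi$, the left side is at least $y^2-y>\pi^2/4$. For $0<y<\pi$, let $f(y)=y^2/\sin^2y+2y\cot y$. Then

$$
f'(y)=2\cot y\,\Big(1-\frac{y^2}{\sin^2y}\Big),
$$

which is negative on $(0,\pi/2)$ and positive on $(\pi/2,\pi)$. Hence $f(y)\ge f(\pi/2)=\pi^2/4$. ∎

### A.5 Proof of Proposition 1

Let $\alpha=\operatorname{Tr}A^p$, $\alpha'=\operatorname{Tr}B^p$ and $h=\operatorname{Tr}[A^{p/2}B^{p/2}]$. Theorem 1 with the identity template gives $h\le\mathcal F_p(A,B)$. For the other direction, factor

$$
A^{1/2}B^{1/2}=A^{(2-p)/4}\,(A^{p/4}B^{p/4})\,B^{(2-p)/4}.
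$$

Apply Hölder's inequality with exponents $\frac{4p}{2-p},2,\frac{4p}{2-p}$, and then the weighted AM–GM inequality:

$$
\mathcal F_p(A,B)\le h^{p/2}(\alpha\alpha')^{(2-p)/4}\le\frac p2h+\frac{2-p}4(\alpha+\alpha').
$$

Dividing the lower bound and the first upper bound by $\sqrt{\alpha\alpha'}$ gives the comparison with CKA. The lower bound and the second upper bound give

$$
\frac p2\,\|A^{p/2}-B^{p/2}\|_F^2\le\mathcal B_p(A,B)^2\le\|A^{p/2}-B^{p/2}\|_F^2 ,
$$

so the distortion is at most $\sqrt{2/p}$.

For optimality, let $\delta=\pi/(2n)$ and let $A_j$ be the kernel of $(\cos j\delta,\sin j\delta)^\top$, for $j\in\mathbb Z/2n\mathbb Z$. Any vectors $u_j$ in a Hilbert space satisfy the cycle inequality of [13],

$$
\sum_j\|u_j-u_{j+1}\|^2\ge\sin^2\delta\,\sum_j\|u_j-u_{j+n}\|^2 .
$$

Indeed, the Fourier mode $m$ has weight $4\sin^2(m\delta)$ on the left. On the right it has weight $4\sin^2\delta$ if $m$ is odd and zero otherwise.

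Suppose $\mathcal B_p(A_i,A_j)\le\|u_i-u_j\|\le L\,\mathcal B_p(A_i,A_j)$ for all $i,j$. Since $\mathcal B_p(A_j,A_{j+1})^2=2(1-\cos^p\delta)$ and $\mathcal B_p(A_j,A_{j+n})^2=2$, the cycle inequality gives $L^2(1-\cos^p\delta)\ge\sin^2\delta$. Letting $n\to\infty$ yields $L^2\ge2/p$. ∎
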